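# Faithful Solutions of Convex Vector Optimization Problems: When Finitely Many Points Span the Right Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite solution of a convex vector optimization problem approximates the upper image, but the Pareto front of this approximation may be far from the true front. We call a homogeneous $\delta$-solution *faithful* if the two fronts are also $\delta$-close in the homogeneous metric. For $m\in\{2,3\}$ objectives and a solid polyhedral ordering cone, every problem with a nonempty, attained front has a faithful solution consisting of $O(\delta^{-(m-1)/2})$ minimizers. The order is optimal, the problem may be unbounded, and the constant depends only on the cone. For $m\ge5$, there is a compact multiobjective problem for which, below a fixed precision, no finite set of minimizers is faithful. For a certain non-polyhedral cone, the same happens for arbitrary feasible points. If dominated outcomes are admitted as vertices, faithful approximations exist for every $m$, every ordering cone and every problem with a nonempty front. Existence among minimizers for $m=4$ remains open.

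## 1 Introduction

The object a decision-maker wants to inspect in multi-criteria optimization is the Pareto front, the set of outcomes that cannot be improved. For convex problems, one usually computes finitely many outcomes, takes their convex hull and adds the ordering cone. The front of the resulting set then stands in for the true one.

Existing solution concepts do not justify this last step. They control the distance between the approximation and the *upper image* [1, 11, 18]. This places the approximate front near the boundary of the upper image, that is, near *weakly* minimal points. Such a point may admit a large improvement in one objective at no cost in the others. The homogeneous $\delta$-solutions of Dörfler, Köhler and Löhne [6] exist for every convex problem, bounded or not, but their guarantee also refers to weak minimality only.

In this work, we ask whether the finitely many points can be chosen so that the approximate front and the true front are close to each other. We call such a solution faithful. The answer depends on the number of objectives and on which points are admitted.

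- With two or three objectives, a solid polyhedral cone and an attained front, minimizers suffice. In the worst case, one needs no more of them, up to a constant factor, than for the upper image alone (Theorem 3.3).
- With five or more objectives, there are problems for which every sufficiently accurate finite set of minimizers spans a false piece of front, at a fixed distance from the true one (Theorem 3.5). No choice of algorithm and no increase in the number of points avoids this.
- If the front is nonempty, the obstruction disappears once dominated outcomes may serve as vertices. This holds in every dimension and for every cone (Theorem 3.6).

Thus minimality of the computed points and approximate minimality of the front they span can be incompatible. The concept in [6] does not demand the former, and this freedom is needed to achieve the latter.

We consider problems of the form
$$\min F(x)\quad\text{s.t.}\quad x\in S\quad\text{w.r.t.}\quad\le_C. \tag{VCP}$$
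Here $S\subseteq\mathbb R^n$ is nonempty and convex, $C\subseteq\mathbb R^m$ is a non-trivial pointed closed convex cone, and $F:\mathbb R^n\to\mathbb R^m$ is $C$-convex.

Section 2 fixes notation and Section 3 states the results. Section 4 discusses their meaning for decision-making, and Section 5 relates them to earlier work. The proofs are in Section 6, and Section 7 lists what remains open.

## 2 Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $C^+$ for the dual cone, and $y\le_C z$ if $z-y\in C$. The *front* $\operatorname{Min}P$ of a set $P$ consists of the $y\in P$ with $P\cap(y-C)=\{y\}$. A point $x\in S$ is a *minimizer* if $F(x)\in\operatorname{Min}F[S]$.

The upper image of (VCP) is $\mathcal P=\operatorname{cl}(F[S]+C)$. We say that the front is *attained* if $\emptyset\ne\operatorname{Min}\mathcal P\subseteq F[S]$. In that case $\operatorname{Min}\mathcal P=\operatorname{Min}F[S]$ by Lemma 6.1(b). The front is attained whenever $F[S]$ is compact.

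The homogenization of a convex set $P$ is $\operatorname{hom}P=\operatorname{cl}\operatorname{cone}(P\times\{1\})$. The truncated Hausdorff distance $d_{tH}$ of two cones is the Hausdorff distance of their intersections with $\mathbb B$. Fronts are not convex, so we also need a pointwise version. Put
$$\hat y=\frac{(y,1)}{\|(y,1)\|},\qquad \rho(y,z)=\|\hat y-\hat z\|,$$
and let $\rho_H$ be the Hausdorff distance induced by $\rho$. The following facts are immediate from the definitions. In them, $P'\subseteq P$ are nonempty closed convex sets.

- **(P1)** We have $\rho(y,z)\le\|y-z\|$. On bounded sets, the two metrics are equivalent.
- **(P2)** We have $d_{tH}(\operatorname{hom}P',\operatorname{hom}P)\le\rho_H(P',P)$.
- **(P3)** If $z\in P$ and $d_{tH}(\operatorname{hom}P',\operatorname{hom}P)\le\delta$, then $d(z,P')=O(\delta)$ as $\delta\to0$, with constants depending only on $\|z\|$.

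We use one classical approximation result.

**Proposition 2.1** (Bronshtein and Ivanov [4]). *Every nonempty compact convex subset of $[-1,1]^m$ contains a polytope at Hausdorff distance at most $\delta\in(0,1)$ that has $O(\delta^{-(m-1)/2})$ vertices. The constant depends only on $m$.*

## 3 A Solution Concept That Controls the Front

We start from the concept of Dörfler, Köhler and Löhne.

**Definition 3.1** ([6, Definition 3.3]). A finite nonempty set $X\subseteq S$ is a *homogeneous $\delta$-solution* if $P_X=\operatorname{conv}F[X]+C$ satisfies $d_{tH}(\operatorname{hom}P_X,\operatorname{hom}\mathcal P)\le\delta$.

We add the corresponding condition on the fronts and keep the single precision parameter.

**Definition 3.2.** Let $\operatorname{Min}\mathcal P\neq\emptyset$ and let $Y\subseteq\mathcal P$ be finite and nonempty. The set $P=\operatorname{conv}Y+C$ is a *faithful $\delta$-approximation* if
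$$d_{tH}(\operatorname{hom}P,\operatorname{hom}\mathcal P)\le\delta\qquad\text{and}\qquad\rho_H(\operatorname{Min}P,\operatorname{Min}\mathcal P)\le\delta .$$
A finite set $X\subseteq S$ is a *faithful $\delta$-solution* if $P_X$ is a faithful $\delta$-approximation.

The new condition says that no part of the true front is missed and that no false part is displayed. The first requirement can be met by adding points of the front. The second cannot be handled so simply, because each added point creates new faces.

**Theorem 3.3.** *Let $m\in\{2,3\}$ and let $C$ be solid and polyhedral. There is a constant $\kappa$, depending only on $C$, such that every (VCP) with attained front has, for every $\delta\in(0,1)$, a faithful $\delta$-solution consisting of at most $\kappa\,\delta^{-(m-1)/2}$ minimizers.*

The front is not assumed to be bounded or closed.

**Remark 3.4.** The order is optimal already for Definition 3.1, by the usual example $S=\mathbb B$, $F(x)=x$. For each unit vector $w\in C^+$, (P3) shows that a homogeneous $\delta$-solution contains a point $x$ with $w^Tx\le-1+O(\delta)$. Then $\|x+w\|=O(\sqrt\delta)$, so at least a constant times $\delta^{-(m-1)/2}$ points are needed.

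With five objectives, both the existence statement and the size bound fail.

**Theorem 3.5.** *Let $m\ge5$. There is $\delta_0>0$ such that the following hold.*

*(a) There is a (VCP) with $C=\mathbb R^m_+$ and $S$ a compact rectangle such that, for every homogeneous $\delta_0$-solution $X$ consisting of minimizers, some point of $\operatorname{Min}P_X$ has $\rho$-distance greater than $\delta_0$ from $\operatorname{Min}\mathcal P$.*

*(b) There is a (VCP) with a solid non-polyhedral cone, a quadratic map $F$ and $S$ a closed disc such that the same conclusion holds for every homogeneous $\delta_0$-solution.*

*(c) For every $N$, there is a (VCP) with $C=\mathbb R^m_+$ and convex piecewise linear objectives on a compact rectangle such that all feasible points are minimizers and every faithful $\delta_0$-solution has more than $N$ elements.*

The upper images in (c) are polyhedra. So even for linear problems, the number of minimizers required has no bound in terms of $m$ and $\delta$.

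The last result shows how to restore existence.

**Theorem 3.6.** *Let $\operatorname{Min}\mathcal P\ne\emptyset$ and let $V$ be a convex set with $\operatorname{cl}(V+C)=\mathcal P$. For every $\delta>0$, there is a finite set $Y\subseteq V$ such that $P=\operatorname{conv}Y+C$ is a faithful $\delta$-approximation and*
$$y\in\operatorname{Min}P,\quad z\in\mathcal P,\quad z\le_C y\qquad\Longrightarrow\qquad\|y-z\|\le\delta. \tag{1}$$

One may always take $V=F[S]+C$. If $F$ is affine, one may take $V=F[S]$ and obtains a faithful $\delta$-solution.

**Remark 3.7.** Every (VCP) has the same upper image as the problem of minimizing $y$ subject to $x\in S$ and $F(x)\le_C y$, whose objective map is linear. In this form, the problem of Theorem 3.5(a) has faithful $\delta$-solutions for all $\delta>0$. For $\delta\le\delta_0$, each of them contains a point that is not a minimizer.

## 4 Consequences for the Decision-Making Procedure

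In the procedure of [6], the decision-maker chooses a region of interest of radius $r$ and moves its centre to the origin. Let $r<\sqrt{\delta^{-2}-1}$. By [6, Lemma 6.4], the conditions $\|y\|\le r$ and $\rho(y,z)\le\delta$ imply
$$\|y-z\|\le\alpha(r,\delta)=\frac{\delta(r^2+1)}{\sqrt{1-\delta^2}-\delta r}.$$
For a faithful solution, a point of either front that lies in the region therefore has distance at most $\alpha(r,\delta)$ from the other front. The error curves of [6] can be used unchanged, and they now refer to minimal elements. The size bound in Theorem 3.3 is unaffected by moving or rescaling the region.

The procedure ends by refining a selected point to a minimal element. For the approximations of Theorem 3.6, replacing a point of the approximate front by any outcome that dominates it changes the choice by at most $\delta$.

Weighted sums with strictly positive weights are the most common source of minimizers. They cannot in general supply the points of Theorem 3.3.

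**Example 4.1.** Let $C=\mathbb R^3_+$, $S=[0,1]\times[-2,2]$ and
$$F(s,t)=\Big(s^2,\ t,\ \max\big\{t^2,\tfrac{1+t^2}{2}-s\big\}-5t\Big).$$
Let $X$ be a homogeneous $\delta$-solution whose points minimize weighted sums with strictly positive weights. Then $X$ contains no point $(0,t)$ with $|t|<1$, since increasing $s$ improves every such sum. It contains no point with $s>0$ and $|t|\ge1$ either.

For small $\delta$, (P3) forces points with $t<-1$ and with $t>1$. Let $(0,t')$ and $(0,t'')$ be the points of $X$ with the largest $t'\le-1$ and the smallest $t''\ge1$. The segment joining their outcomes belongs to $\operatorname{Min}P_X$ and contains $(0,0,-t't'')$, where $-t't''\ge1$. However, every $y$ in the compact set $F[S]$ with $y_2=0$ has $y_3\le\frac12$. So the distance between the fronts stays bounded away from zero as $\delta\to0$.

## 5 Comparison with Existing Concepts

The finite $\varepsilon$-solutions of Löhne, Rudloff and Ulus [11] consist of minimizers and approximate the upper image of a bounded problem. Unbounded problems are treated in [18] and, using the homogeneous approximations of [7], in [6]. Sandwich methods measure the distance between an inner and an outer approximation [3, 10]. For bounded problems, Ararat, Ulus and Umer [1] prove an error of order $k^{-2/(m-1)}$ after $k$ iterations. None of these guarantees bounds the Hausdorff distance between the fronts. Theorem 3.3 attains the same order for that distance when $m\le3$, although as an existence result only.

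The instability of fronts is well known. The front of a compact convex set need not be closed [2], and Lotov, Bushenkov and Kamenev [12] approximate the upper image partly because it is stable. Convergence of minimal sets along a *given* sequence of convex sets is studied by Miglierina and Molho [13]. Eichfelder and Stein [8] study the limits produced by branch-and-bound methods. Our question is whether *some* choice of finitely many points works. Theorem 3.5 rules out all admissible choices at once, and we know of no earlier result of this kind.

The negative results concern the front of the convex hull. They do not apply to discrete representations in the sense of Sayın [16], or to interpolation by selected simplices as in [9]. Condition (1) is approximate minimality in the sense of Tanaka [17].

Two ingredients of the proofs are borrowed. Lemma 6.1 collects standard facts, with connectedness going back to Naccache [14]. The choice of a point nearest to a line in the proof of Theorem 3.5 is modelled on Kelly's proof of the Sylvester–Gallai theorem [5].

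## 6 Proofs of Theorems 3.3, 3.5 and 3.6

By an *upper set* we mean a closed convex set $P$ with $P+C=P$ and $\operatorname{Min}P\ne\emptyset$. A set $T\subseteq P$ is *downward closed* in $P$ if $P\cap(T-C)=T$. We begin with three supporting statements.

**Lemma 6.1.** *Let $P$ be an upper set.*

*(a) If $Q$ is compact and convex, then $P\cap(Q-C)$ is compact.*

*(b) There is a map $\omega:P\to\operatorname{Min}P$ with $\omega(y)\le_C y$ that is continuous on every segment in $P$.*

*(c) If $T$ is convex and downward closed in $P$, then $T\cap\operatorname{Min}P$ is path-connected.*

**Proof.** (a) The set is closed and convex. If it is nonempty, its recession cone is $0^+P\cap(-C)$. This cone is trivial, since otherwise $P$ would have no minimal element.

(b) As $C$ is pointed, $C^+$ contains a basis $w_1,\dots,w_m$. The function $\psi(z)=\sum_j\exp(w_j^Tz)$ is strictly convex and strictly increasing for $\le_C$. Let $\omega(y)$ be its unique minimizer on $P\cap(y-C)$. This point is minimal in $P$.

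The value function $\psi\circ\omega$ is convex, and hence upper semicontinuous on segments. Let $y_k\to y$ within a segment. By (a), the points $\omega(y_k)$ are bounded. Each cluster point lies in $P\cap(y-C)$ and has value at most $\psi(\omega(y))$, so it equals $\omega(y)$.

(c) The map $\omega$ fixes minimal points and sends segments in $T$ to paths in $T\cap\operatorname{Min}P$. ∎

**Lemma 6.2.** *For every upper set $P$ and every $\varepsilon>0$, there is a finite set $Y_0\subseteq\operatorname{Min}P$ with*
$$\rho_H(Y_0,\operatorname{Min}P)\le\varepsilon,\qquad\rho_H(\operatorname{conv}Y_0+C,P)\le\varepsilon.$$

**Proof.** The metric $\rho$ is totally bounded. Take a finite $\varepsilon$-net of $\operatorname{Min}P$ together with the image under $\omega$ of a finite $\varepsilon$-net of $P$. ∎

The next lemma is planar. Let $Q=A+D$ lie in an affine plane of $\mathbb R^3$, where $A$ is nonempty, compact and convex, and $D$ is a two-dimensional pointed closed convex cone. Minimality refers to $D$. The relative boundary of $Q$ consists of two rays and the compact arc $\operatorname{Min}Q$, which may be a single point.

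A *chain* is a finite subset of this arc that contains its ends. A *lens* is the convex hull of the subarc between two consecutive chain points $a,a'$. If the arc is a point, this point is the only lens. We write $Q_0$ for the convex hull of the chain plus $D$.

**Lemma 6.3.** *For $\delta\in(0,\frac12]$, there is a chain of $O(1/\delta)$ points, containing any one prescribed point of $\operatorname{Min}Q$, with the following properties. The implied constant is absolute.*

*(a) Every point of a lens $L$ with ends $a,a'$ has $\rho$-distance at most $\delta$ from $a$.*

*(b) Either $L=[a,a']\subseteq\operatorname{Min}Q$, in which case we call $L$ flat, or there is a linear function $\ell$, positive on $D\setminus\{0\}$, with*
$$L=Q\cap\{\ell\le\ell(a)\},\qquad Q\cap\{\ell=\ell(a)\}=[a,a'],\qquad Q_0\subseteq\{\ell\ge\ell(a)\}.$$
*In both cases, $L$ is downward closed in $Q$.*

*(c) If $Q_0\subseteq Q'\subseteq Q$, the lenses cover both $Q\setminus Q'$ and $\operatorname{Min}Q'$.*

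**Proof.** The map $y\mapsto\hat y$ sends the arc into the boundary of a convex subset of a two-dimensional unit sphere. Its image therefore has length at most $2\pi$. Divide it into pieces of length at most $\delta$, using the prescribed point as one division point. Since $\rho$-balls of radius $\delta$ are convex, (a) follows.

If a subarc is not straight, the line through its ends meets the relative interior of $Q$, so it meets $Q$ exactly in $[a,a']$. It cuts off the lens and leaves the other chain points on the opposite side. Its normal can be chosen positive on $D\setminus\{0\}$ because $a$ and $a'$ are incomparable. This proves (b).

Finally, $Q$ is the union of $Q_0$ and the lenses, and $\operatorname{Min}Q_0$ is the union of the chords $[a,a']$. A minimal point of $Q'$ either lies outside $Q_0$ or is minimal in $Q_0$. This proves (c). ∎

### Proof of Theorem 3.3

All implied constants depend only on $C$. Let $P$ be an upper set and let $\delta\le\frac12$. We construct a set $Y\subseteq\operatorname{Min}P$ of size $O(\delta^{-(m-1)/2})$ such that $P'=\operatorname{conv}Y+C$ satisfies
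$$\rho_H(P',P)=O(\delta),\qquad\rho_H(\operatorname{Min}P',\operatorname{Min}P)=O(\delta). \tag{2}$$
The theorem then follows from (P2) and attainment, after rescaling $\delta$. Fix a point $o$ with $o+\mathbb B\subseteq C$.

*Step 1: We may assume $0\in P$.* Let $\tau$ be the least number $\tau\ge1$ with $\tau o\in P$, and put $P^0=\tau^{-1}P-o$. Then $0\in P^0$. The affine order isomorphism $y\mapsto\tau(y+o)$ sends $P^0$ to $P$. It suffices to show that it is $O(1)$-Lipschitz on $P^0$ with respect to $\rho$.

On rays of $\mathbb R^{m+1}$, it acts as the linear map $G(y,\mu)=(y+\mu o,\mu/\tau)$, whose norm is at most $1+\|o\|$. For $y\in P^0$, we have $\|G(y,1)\|\ge1$. This is clear if $\tau=1$. If $\tau>1$, then $0\in\operatorname{bd}P^0$, so $y\notin-\operatorname{int}C$ and $\|y+o\|\ge1$. Consequently
$$\|(y,1)\|\le\|y+o\|+\|o\|+1\le(2+\|o\|)\,\|G(y,1)\|.$$
The Lipschitz constant is thus at most $2(1+\|o\|)(2+\|o\|)$.

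*Step 2: We may also assume $P=A+C$ with $A$ compact and convex.* Take $Y_0$ from Lemma 6.2 with $\varepsilon=\delta$, and add $\omega(0)$ to it. The set $A=P\cap(\operatorname{conv}Y_0-C)$ is compact, convex and downward closed in $P$. Hence
$$Y_0\subseteq\operatorname{Min}(A+C)\subseteq\operatorname{Min}P.$$
Replacing $P$ by $A+C$ costs at most $\delta$ in each distance in (2), and $0\in A+C$.

*Step 3: Matching the boundaries.* Apply Proposition 2.1 to the intersections of $\operatorname{hom}P$ with the facets of $[-1,1]^{m+1}$. By [15, Theorem 8.2], each resulting vertex lies in $C\times\{0\}$ or is a positive multiple of $(y,1)$ for some $y\in P$. Let $Y_1$ consist of the corresponding points $\omega(y)$ and of $\omega(0)$. Its size is $O(\delta^{-(m-1)/2})$.

Let $Y$ be any finite set with $Y_1\subseteq Y\subseteq\operatorname{Min}P$. For $z\in P$, the vector $\hat z$ has distance at most $\delta$ from $\operatorname{hom}P'$. Also $\operatorname{hom}P'\supseteq C\times\mathbb R_+\supseteq(o,1)+\mathbb B$. Therefore
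$$\hat z+\delta(o,1)\in\operatorname{hom}P'\qquad\text{for all }z\in P. \tag{3}$$
This proves the first estimate in (2).

The sets $P$ and $P'$ both have the interior point $o$ and the recession cone $C$. So the rays from $o$ define a bijection between their boundaries. We call corresponding points $z\in\operatorname{bd}P$ and $y\in\operatorname{bd}P'$ *partners*. By (3), each point of $[z,y]$ is represented by a vector $\hat z+t(o,1)$ with $0\le t\le\delta$. Hence
$$\text{the segment between two partners has $\rho$-diameter }O(\delta). \tag{4}$$

For an extreme direction $w$ of $C^+$, let $\Phi_w$ be the face of $P$ on which $w$ is minimized. It is downward closed in $P$.

If $m=2$, the two faces $\Phi_w$ are rays. Let $Y$ consist of $Y_1$ and their apexes. For both $P$ and $P'$, the non-minimal boundary points are exactly the points of these rays other than the apexes, and each is its own partner. Thus partners of minimal points are minimal, and (4) proves (2). From now on, let $m=3$.

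*Step 4: Choice of $Y$.* For each of the finitely many faces $\Phi_w$, add to $Y_1$ a chain from Lemma 6.3.

Next let $c$ be a unit extreme direction of $C$, and let $\pi$ be the orthogonal projection onto $c^\perp$. Apply Lemma 6.3 to $Q=\pi P$ with $D=\pi C$, prescribing a minimal point that dominates $0$. Then $\pi o$ is interior to $Q_0$ in $c^\perp$. For each chain point $a$, choose $z\in P$ with $\pi z=a$ and add $\omega(z)$ to $Y$. As $a$ is minimal in $Q$, we have $\pi\omega(z)=a$. In particular, $Q_0\subseteq\pi P'\subseteq Q$.

Each lens $L$ of $Q$, with end $a$, defines a *tube* $T=P\cap\pi^{-1}(L)$. The tube is convex and downward closed in $P$. Define the *height* of $y\in T$ by
$$h(y)=\frac{c^Ty}{\hat a^T(\pi y,1)}.$$
By Lemma 6.3(a), the denominator is at least $7/8$. The vector $(y,1)$ is a positive multiple of the orthogonal sum
$$\frac{(\pi y,1)}{\hat a^T(\pi y,1)}+h(y)\,(c,0).$$
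The first summand has norm at least $1$ and lies within $2\delta$ of $\hat a$. Normalization is nonexpansive outside the open unit ball, so
$$\rho(y,y')\le4\delta+|h(y)-h(y')|\qquad\text{for all }y,y'\in T. \tag{5}$$

By Lemma 6.1(c), the set $I_T=h(T\cap\operatorname{Min}P)$ is an interval. It is bounded because $\operatorname{Min}P\subseteq A$. Add to $Y$ two points of $T\cap\operatorname{Min}P$ whose heights are within $\delta$ of the two ends of $I_T$. Doing all this for every extreme direction $c$ completes $Y$. In total, $O(1/\delta)$ points have been added.

The points of $Y$ are minimal in $P'$. By Lemma 6.1(c), applied to $P'$, the set $h(T\cap\operatorname{Min}P')$ is also an interval. Hence (5) gives
$$\rho(z,\operatorname{Min}P')\le5\delta\qquad\text{for every tube $T$ and every }z\in T\cap\operatorname{Min}P. \tag{6}$$

We record a trichotomy. A boundary point $z$ of $P$ minimizes some $w\in C^+\setminus\{0\}$ over $P$. The vector $w$ lies in the interior of $C^+$, on an extreme ray, or in the relative interior of a facet $C^+\cap c^\perp$. Accordingly, one of the following holds:

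1. $z\in\operatorname{Min}P$.
2. $z$ lies in one of the faces $\Phi_w$.
3. $\pi z\in\operatorname{Min}\pi P$ for one of the projections $\pi$.

The same holds for $P'$ with the faces $\Phi_w\cap P'$, because $Y$ meets every $\Phi_w$.

*Step 5: Every $y\in\operatorname{Min}P'$ is close to $\operatorname{Min}P$.* Let $z$ be the partner of $y$. By (4), it suffices to find a point of $[z,y]$ within $4\delta$ of $\operatorname{Min}P$. In case 1, this point is $z$.

In case 2, put $Q'=\Phi_w\cap P'$. Either $z\notin Q'$, or $z=y$ is minimal in $Q'$. By Lemma 6.3(c), $z$ lies in a lens of $\Phi_w$. So it is within $\delta$ of a chain point, which is minimal in $P$.

In case 3, $\pi z$ lies in a lens $L$ with ends $a,a'$ and tube $T$. Let $z'$ be the first point on the segment from $z$ to $y$ with $\pi z'\in\pi P'$. We claim that
$$\pi z'\in\operatorname{conv}\pi(Y\cap T). \tag{7}$$
If $L$ is flat, then $z'=z$ and $\pi z\in[a,a']$, which gives (7). Otherwise $\ell(\pi o)>\ell(a)\ge\ell(\pi z)$. The segment from $\pi z$ to $\pi o$ therefore stays in $L$ until it reaches $[a,a']\subseteq\pi P'$. So $\pi z'$ belongs to the polygon $L\cap\pi P'$. Each vertex of this polygon is $a$, $a'$ or a vertex of $\pi P'$ lying in $L$. All of these belong to $\pi(Y\cap T)$, which proves (7).

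Write $z'=b+\lambda c$ with $b\in\operatorname{conv}(Y\cap T)$, and write $y=(1-\theta)z'+\theta o$ with $0\le\theta<1$. Then
$$y-(1-\theta)\lambda c=(1-\theta)b+\theta o\in P'.$$
Minimality of $y$ yields $\lambda\le0$. Since $h$ is a quotient of affine functions with positive denominator,
$$h(z')\le h(b)\le\max h(Y\cap T)\in I_T.$$
On the other hand, $\pi\omega(z)=\pi z$, and hence $h(z)\ge h(\omega(z))\in I_T$. The segment $[z,z']$ lies in $T$, so the intervals $h([z,z'])$ and $I_T$ meet. By (5), some point of $[z,z']$ is within $4\delta$ of $\operatorname{Min}P$.

*Step 6: Every $z\in\operatorname{Min}P$ is close to $\operatorname{Min}P'$.* Apply the trichotomy for $P'$ to the partner $y$ of $z$. Case 1 is settled by (4).

In case 2, $w^To>w^Ty=\min_Pw$, so the ray from $o$ leaves $P$ at $y$. Hence $z=y$, and this point is minimal in $P'$.

In case 3, $\pi y$ lies in a lens $L$ by Lemma 6.3(c). If $L$ is flat, then $\pi y$ is on the boundary of $\pi P$, which forces $\pi z=\pi y$. Otherwise $\ell(\pi o)>\ell(\pi y)$, and so $\ell(\pi z)\le\ell(\pi y)$. In both cases $\pi z\in L$, and (6) applies.

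Steps 5 and 6 prove the second estimate in (2). ∎

### Proof of Theorem 3.5

We treat $m=5$. For larger $m$, append zero objectives and replace $C$ by $C\times\mathbb R^{m-5}_+$; the arguments are unchanged. Each part holds for all sufficiently small $\delta_0$, so a common value exists.

Below, $\mathbb E$ denotes the expectation for a probability measure on $X$. Every minimal point of $P_X$ has the form $\mathbb EF$. A point $y\in\operatorname{conv}F[X]$ is minimal in $P_X$ if $\mathbb EF\le_C y$ implies $\mathbb EF=y$ for all such measures.

**(a)** Let $S=[0,1]\times[-2,2]$ and
$$F(s,t)=\Big(s^2,\ \frac{s^2}{3+t},\ \max\{t^2,1-s\},\ t,\ (2-t)^2\Big).$$
The second component is convex and Lipschitz on $S$, so it extends to a finite convex function on $\mathbb R^2$. Every minimizer satisfies
$$s=0\qquad\text{or}\qquad0<s\le1-t^2. \tag{8}$$
Otherwise, a small decrease of $s$ improves the first two objectives and leaves the others unchanged.

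Let $X$ be a homogeneous $\delta_0$-solution consisting of minimizers. For small $\delta_0$, it contains a point with $t<-1$, a point with $t>1$ and a point with $s>0$. If not, $P_X$ would lie in $\{y_4\ge-1\}$, $\{y_5\ge1\}$ or $\{y_3\ge1\}$, respectively. This contradicts (P3) at $F(0,-2)$, $F(0,2)$ or $F(1,0)$. By (8), the set $X_0=\{t:(0,t)\in X\}$ therefore has elements below $-1$ and above $1$.

We find two points of $X$ whose $t$-coordinates differ by at least $\frac12$ and whose outcomes have a midpoint $y\in\operatorname{Min}P_X$.

*Case 1: Two consecutive elements $t'<t''$ of $X_0$ differ by at least $\frac12$.* Take $(0,t')$ and $(0,t'')$, and suppose that $\mathbb EF\le y$. The first component shows that the measure is supported on $\{0\}\times X_0$. On this set, the function
$$(t-t')(t-t'')=(2-t)^2+(4-t'-t'')\,t+t't''-4$$
is nonnegative. As $4-t'-t''>0$, the last two components show that its expectation is at most $0$. So the measure is supported on the two chosen points, and equality holds in both components. The weights are therefore $\frac12$, and $\mathbb EF=y$.

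*Case 2: There is no such gap.* Then $X_0$ meets both $[-1,-\frac12]$ and $[\frac12,1]$. Let $\sigma$ be the smallest positive $s$-coordinate in $X$, and let $\tau$ be the largest number with $(\sigma,\tau)\in X$. Choose $t_0\in X_0\cap[-1,1]$ with $|t_0-\tau|\ge\frac12$. Take the points $(\sigma,\tau)$ and $(0,t_0)$. By (8), the midpoint of their outcomes has
$$y_1=\frac{\sigma^2}2,\qquad y_2=\frac{\sigma^2}{2(3+\tau)},\qquad y_3=1-\frac\sigma2 .$$

Suppose that $\mathbb EF\le y$. The third component gives $\mathbb Es\ge\sigma/2$, and the first then gives $\mathbb E[s(s-\sigma)]\le0$. Since $s(s-\sigma)\ge0$ on $X$, the measure puts mass $\frac12$ on $\{s=\sigma\}$ and mass $\frac12$ on $\{s=0\}$. The second component and the choice of $\tau$ force the first half onto $(\sigma,\tau)$.

Conditionally on $s=0$, the last two components now give $\mathbb Et\le t_0$ and $\mathbb E(2-t)^2\le(2-t_0)^2$. The function $(2-t)^2$ is strictly convex and strictly decreasing on $[-2,2]$, so the second half sits at $(0,t_0)$. Again $\mathbb EF=y$.

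In both cases, $y$ belongs to the compact set
$$\big\{y\in\operatorname{conv}F[S]:\ y_5-(2-y_4)^2\ge\tfrac1{16}\big\}.$$
This set does not depend on $X$, and it is disjoint from the compact set $F[S]\supseteq\operatorname{Min}\mathcal P$. This proves (a).

**(b)** Identify $\mathbb R^5$ with the pairs $(a,M)$ of a vector $a\in\mathbb R^2$ and a symmetric $2\times2$ matrix $M$. Let $S$ be the closed unit disc, and put
$$F(x)=(x,xx^T),\qquad C=\{(a,M):M\succeq3\|a\|I\}.$$
The cone is closed, convex, pointed and solid. The map $F$ is $C$-convex because
$$\lambda F(x)+(1-\lambda)F(x')-F\big(\lambda x+(1-\lambda)x'\big)=\big(0,\ \lambda(1-\lambda)(x-x')(x-x')^T\big).$$

For $x_0\in S$, the linear function $\operatorname{tr}M-2x_0^Ta$ is nonnegative on $C$ and takes the value $\|x-x_0\|^2-\|x_0\|^2$ at $F(x)$. By (P3), a homogeneous $\delta_0$-solution $X$ thus has a point within $O(\sqrt{\delta_0})$ of every $x_0\in S$. For small $\delta_0$, the set $X$ is not collinear and has two points at distance at least $1$.

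Let $\Lambda$ be the line through these two points, and let $p$ be a point of $X\setminus\Lambda$ nearest to $\Lambda$. One of the two points, say $q$, satisfies $\|p-q\|\ge\frac12$. By the choice of $p$, no point of $X$ lies strictly between $p$ and $q$.

Let $y=(a,M)=\frac12(F(p)+F(q))$ and suppose that $\mathbb EF\le_C y$. With $\Delta=\|a-\mathbb Ex\|$, this means $M-\mathbb E[xx^T]\succeq3\Delta I$. Let $u$ be a unit normal of $p-q$, and put $\beta=u^Ta\in[-1,1]$. Since $u^TMu=\beta^2$,
$$\mathbb E(u^Tx-\beta)^2=\mathbb E(u^Tx)^2-\beta^2+2\beta\,u^T(a-\mathbb Ex)\le-3\Delta+2\Delta .$$
Hence $\Delta=0$, and the measure is supported on the line through $p$ and $q$. At the points of $X$ on that line, $(x-p)^T(x-q)\ge0$. On the other hand,
$$\mathbb E\big[(x-p)^T(x-q)\big]\le\operatorname{tr}M-(p+q)^Ta+p^Tq=0.$$
So the measure is supported on $\{p,q\}$, with equal weights, and $y$ is minimal in $P_X$.

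The function $\operatorname{tr}M-\|a\|^2$ vanishes on $F[S]$ and equals $\|p-q\|^2/4\ge\frac1{16}$ at $y$. We conclude by compactness as in (a).

**(c)** Let $\varepsilon>0$ be a small absolute constant and put $\eta=\varepsilon^{N+1}$. All implied constants below are absolute. On $S=[0,1]\times[-1,1]$, consider the convex functions
$$g_1=s^2,\qquad g_2=\frac{s^2}{3+t},\qquad g_3=t^2+\max\Big\{0,\ 1-\frac{s+1-|t|}{\eta}\Big\}.$$
Let $\tilde g_i$ be a maximum of finitely many affine functions with $|\tilde g_i-g_i|\le\eta^2$ on $S$. Choose $\tilde g_1$ to depend on $s$ only, with slopes in $[0,2]$. Put
$$F=\big(s,\ t,\ \tilde g_1-3s-3t,\ \tilde g_2-3s-3t,\ \tilde g_3\big).$$

If $F(s',t')\le F(s,t)$, then $s'\le s$, $t'\le t$ and $3(s-s')+3(t-t')\le2(s-s')$. So all feasible points are minimizers, and $\operatorname{Min}\mathcal P=F[S]$. This set lies in a ball that does not depend on $N$. By (P1), we can choose $\delta_0$, depending only on $\varepsilon$, such that the two fronts have Euclidean Hausdorff distance less than $\varepsilon$ for every faithful $\delta_0$-solution $X$. Suppose that such an $X$ has at most $N$ points.

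*Forced points.* Some $\mathbb EF$ lies within $\varepsilon$ of $F(0,1)$, and so $\mathbb E(g_3+t)>2$. But $g_3+t\le2$ unless $s+1-t<\eta$. Hence $X$ contains a point $q_+$ with $s<\eta$ and $t>1-\eta$. In the same way, it contains a point $q_-$ with $s<\eta$ and $t<-1+\eta$. Approximating $F(1,0)$ requires a point with $s\ge\frac12$.

*A gap between scales.* One of the intervals $[\varepsilon^{k+1},\varepsilon^k)$ with $1\le k\le N$ contains no $s$-coordinate of $X$. Let $\sigma$ be the least $s$-coordinate of $X$ above this interval. Then $\eta\le\varepsilon\sigma$, and every point of $X$ has $s\ge\sigma$ or $s\le\varepsilon\sigma$.

Put $g=g_1+g_2$, so that $\frac54s^2\le g\le\frac32s^2$. Let $p=(s_p,t_p)$ minimize $g/s$ over the points of $X$ with $s\ge\sigma$, and call the minimum $\gamma$. Then $\gamma\le\frac32\sigma$ and
$$g-\gamma s\ge-\tfrac32\varepsilon\sigma^2\qquad\text{on }X. \tag{9}$$
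Choose $q=(s_q,t_q)\in\{q_+,q_-\}$ with $t_pt_q\le0$, and let $(\bar s,\bar t)=\frac12(p+q)$. Then $|\bar t|\le\frac12$ and $|\bar t-t_p|\ge\frac14$.

*A dominating minimal point.* Let $\mathbb EF\in\operatorname{Min}P_X$ satisfy $\mathbb EF\le\frac12(F(p)+F(q))$. Both summands of $\Delta=(\bar s-\mathbb Es)+(\bar t-\mathbb Et)$ are nonnegative. The third and fourth components give
$$\mathbb Eg_i+3\Delta\le\tfrac12g_i(p)+O(\varepsilon\sigma^2),\qquad i=1,2. \tag{10}$$
Add these inequalities, and use $g(p)=\gamma s_p$ and $\mathbb Es\ge\frac12s_p-\Delta$. This yields
$$\mathbb E(g-\gamma s)+(6-\gamma)\Delta\le O(\varepsilon\sigma^2).$$
Together with (9), we obtain
$$\Delta=O(\varepsilon\sigma^2),\qquad\mathbb E|g-\gamma s|=O(\varepsilon\sigma^2). \tag{11}$$
Hence $\mathbb Eg=\frac12g(p)+O(\varepsilon\sigma^2)$. Comparison with (10) shows that $\mathbb Eg_i=\frac12g_i(p)+O(\varepsilon\sigma^2)$ for both $i=1,2$. As $g_1=(3+t)g_2$, it follows that
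$$\mathbb E[(t-t_p)g_2]=O(\varepsilon\sigma^2),\qquad\mathbb Eg_2\ge\tfrac18\sigma^2-O(\varepsilon\sigma^2). \tag{12}$$

*The contradiction.* By faithfulness, $\mathbb EF$ is within $\varepsilon$ of some $F(s^*,t^*)$. By (11), both $\mathbb Et$ and $t^*$ equal $\bar t+O(\varepsilon)$. In particular, $g_3(s^*,t^*)=(t^*)^2$. The fifth component gives $\mathbb Et^2\le\bar t^{\,2}+O(\varepsilon)$, and therefore $\mathbb E|t-\bar t|=O(\sqrt\varepsilon)$.

If $s\ge3\sigma$, then $g-\gamma s\ge\frac34s^2\ge g_2$. So $g_2\le9\sigma^2+|g-\gamma s|$ on all of $S$, and (11) gives
$$\mathbb E\big[|t-\bar t|\,g_2\big]=O(\sqrt\varepsilon\,\sigma^2).$$
With the first part of (12), we get $|\bar t-t_p|\,\mathbb Eg_2=O(\sqrt\varepsilon\,\sigma^2)$. By the second part, the left-hand side is at least $\sigma^2/32-O(\varepsilon\sigma^2)$. This is impossible when $\varepsilon$ is below an absolute constant. ∎

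### Proof of Theorem 3.6

The idea is to keep the approximation away from the boundary by a margin that grows exponentially along the ordering cone. A large improvement then gains more margin than it uses.

Put $\varepsilon=\delta/2$ and $\bar V=\operatorname{cl}V\subseteq\mathcal P$. Since $0^+\bar V\cap(-C)=\{0\}$, the set $\bar V+C$ is closed [15, Corollary 9.1.2]. Thus $\mathcal P=\bar V+C$ and $\operatorname{Min}\mathcal P\subseteq\bar V$.

Take $Y_0$ from Lemma 6.2, choose $v\in\operatorname{ri}V$, and define
$$A=\bar V\cap\big(\operatorname{conv}(Y_0\cup\{v\})-C\big).$$
This set is compact, convex and downward closed in $\bar V$. It contains $Y_0$ and $v$. The latter implies $\operatorname{ri}A\subseteq\operatorname{ri}V\subseteq V$ [15, Corollary 6.5.2].

Fix $a_0\in\operatorname{ri}A$. For $y\in\operatorname{aff}A$, let
$$D(y)=1-\inf\{\lambda>0:\ y-a_0\in\lambda(A-a_0)\}.$$
The function $D$ is continuous and concave, with $A=\{D\ge0\}$ and $\operatorname{ri}A=\{D>0\}$. Since $C$ is pointed and closed, there is a linear function $\varphi$ with $\varphi(c)\ge\|c\|$ for all $c\in C$. For $\eta>0$, put
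$$A_\eta=\big\{y\in\operatorname{aff}A:\ D(y)\ge\eta\,16^{\varphi(y)/\varepsilon}\big\}.$$
These sets are compact and convex, and they increase to $\operatorname{ri}A$ as $\eta\downarrow0$. The set $A_{2\eta}$ lies in the interior of $A_\eta$ relative to $\operatorname{aff}A$. For small $\eta$, there is therefore a nonempty polytope $R_\eta$ with
$$A_{2\eta}\subseteq R_\eta\subseteq A_\eta\subseteq V.$$
Let $P_\eta=R_\eta+C$.

We first prove (1) with $\varepsilon$ in place of $\delta$. Let $y\in\operatorname{Min}P_\eta$, so that $y\in R_\eta$. Suppose that $z\in\mathcal P$ satisfies $z\le_C y$ and $\|y-z\|>\varepsilon$. Choose $z'\in\bar V$ with $z'\le_C z$. Then $z'\in A$ and $\varphi(y-z')>\varepsilon$. The midpoint $y'=\frac12(y+z')$ satisfies $\varphi(y)\ge\varphi(y')+\varepsilon/2$. By concavity,
$$D(y')\ge\tfrac12D(y)\ge\tfrac\eta2\,16^{\varphi(y)/\varepsilon}\ge2\eta\,16^{\varphi(y')/\varepsilon}.$$
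Hence $y'\in A_{2\eta}\subseteq R_\eta$. As $y'\le_C y$ and $y'\ne y$, this contradicts the minimality of $y$. So (1) holds. Taking $z\in\operatorname{Min}\mathcal P$ with $z\le_C y$ shows that every point of $\operatorname{Min}P_\eta$ is within $\varepsilon$ of $\operatorname{Min}\mathcal P$.

Now let $e\in Y_0$. Choose points $y_\eta\in R_\eta$ that converge to $e$ as $\eta\downarrow0$, and choose $y'_\eta\in\operatorname{Min}P_\eta$ with $y'_\eta\le_C y_\eta$. The points $y'_\eta$ lie in the compact set $A$. Each cluster point belongs to $\mathcal P\cap(e-C)=\{e\}$. For small $\eta$, every point of the finite set $Y_0$ is therefore within $\varepsilon$ of $\operatorname{Min}P_\eta$. In particular, $\operatorname{conv}Y_0+C\subseteq P_\eta+\varepsilon\mathbb B$.

By (P1) and the choice of $Y_0$, both $\rho_H(P_\eta,\mathcal P)$ and $\rho_H(\operatorname{Min}P_\eta,\operatorname{Min}\mathcal P)$ are at most $2\varepsilon=\delta$. In view of (P2), the vertex set of $R_\eta$ is the required set $Y$. ∎

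## 7 Conclusions

We studied when the guarantee of weak minimality for homogeneous $\delta$-solutions can be strengthened to minimality. For two or three objectives, a solid polyhedral cone and an attained front, this can be done with minimizers and with the optimal order of points. From five objectives on, minimizers may fail altogether, and even for linear problems their number cannot be bounded in terms of the precision. Admitting dominated outcomes restores existence whenever the front is nonempty.

Three questions are not settled here. The first is whether faithful solutions consisting of minimizers always exist for $C=\mathbb R^4_+$ and an attained front. The second concerns nonlinear $F$ with $C=\mathbb R^m_+$, $m\ge4$, and an attained front: we do not know whether arbitrary feasible points always suffice, although Theorem 3.5(c) excludes a uniform size bound for $m\ge5$. The third is computation. The construction for Theorem 3.3 optimizes a height function over parts of the front, which is not a convex problem, and we make no claim about its cost.
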